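\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\para}[1]{\paragraph{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dg}{\mathfrak{d}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\inorm}[1]{\lVert #1\rVert_\infty}
\newcommand{\cnorm}[1]{\lVert #1\rVert_{\mathrm{c}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

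\title{Hardness of learning identifiable Hamiltonians\\from constant-time evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of recovering the coefficients of a low-intersection $N$-qubit Hamiltonian $H$ from queries to $e^{-itH}$ at one known time $t$.
Haah, Kothari, and Tang~\cite{HKT} solve it efficiently when $t\le 1/\poly(\dg)$, where $\dg$ is the interaction degree.
They justify the restriction by noting that, at longer times, different Hamiltonians can have the same evolution.
We show that, unless $\NP\subseteq\BQP$, worst-case efficient learning fails even where no such ambiguity exists.

For every constant $t<\pi/128$, we construct lists of diagonal terms, of degree less than $44/t$ and locality $\lceil\log_2(\pi/t)\rceil$, for which $O(\eps^{-2}\log N)$ queries determine every coefficient vector to error $\eps$, yet no polynomial-time quantum algorithm achieves error $1/2$.
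The degree is optimal up to a constant factor, and the locality is exactly optimal among diagonal terms.
For diagonal terms, uniqueness at time $2t$ does give an efficient algorithm at time $t$, and the factor $2$ is optimal.

For noncommuting terms, no constant margin of uniqueness around the true Hamiltonian is enough.
At every constant $t\ge4$, it is hard to learn finite-range $3$-local Hamiltonians on the square lattice to error $1/t$.
This holds under the promise that local data single out $H$ among all such Hamiltonians, including those whose coefficients are any fixed factor larger than allowed.
\end{abstract}

\tableofcontents

\section{Introduction}

A local Hamiltonian can be inferred from the way it thermalizes or from the way it evolves.
Haah, Kothari, and Tang~\cite{HKT} showed that one algorithm handles both tasks, as long as the inverse temperature $\beta$ or the evolution time $t$ is a small constant.
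This paper asks how far the second of these results can be extended.

\para{Motivation.}
The restriction on $\beta$ has turned out to be unnecessary.
Gibbs states determine their Hamiltonians at every temperature~\cite{AAKS}, and at every constant temperature the Hamiltonian can be found in polynomial time~\cite{BLMTa,Nar,CAN}.
The restriction on $t$ cannot simply be dropped, because $H\mapsto e^{-itH}$ eventually stops being injective.
We call this failure \emph{aliasing}.
It is the usual explanation for why learning algorithms need short evolution times~\cite{HKT,BLMTb,ZG}.

The experience with Gibbs states suggests a natural guess, namely that aliasing is the only obstacle.
If a few local experiments on $e^{-itH}$ leave just one candidate for $H$, then perhaps that candidate can be found efficiently.
We show that this guess is wrong.

\para{Problem statement.}
We use the model of~\cite{HKT}.
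A \emph{term list} is a known collection $E_1,\dots,E_M$ of distinct non-identity Pauli operators on $N$ qubits.
Its \emph{locality} $L$ is the largest number of qubits in a term, and its \emph{degree} $\dg$ is the largest number of other terms whose supports meet the support of a given term.
We only consider \emph{low-intersection} lists, for which $L$ and $\dg$ are constants.
A list is \emph{diagonal} if every term is a product of Pauli $Z$ operators.

The unknown Hamiltonian is $H(\lambda)=\sum_a\lambda_aE_a$ with $\lambda\in[-1,1]^M$.
The learner queries $U=e^{-itH(\lambda)}$, for a known constant $t>0$, and has to estimate $\lambda$ to error $\eps$ in the $\ell_\infty$ norm.
We call a list \emph{identifiable at time $t$} if no two points of $[-1,1]^M$ give the same $U$ up to a global phase.

\para{Prior work.}
For $t\le1/\poly(\dg)$, the algorithm of~\cite{HKT} makes $O(\eps^{-2}\log N)$ queries and runs in time linear in the size of its data.
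The last remark of their Appendix~A exhibits aliasing at $t=\Theta(1/\dg)$, using all products of $Z$ operators on one block of qubits.
Later algorithms interleave $U$ with control operations to reach the Heisenberg limit~\cite{HTFS,BLMTb}.
In particular, \cite{BLMTb} works with $t=\Theta(1/\dg)$ when the locality is fixed.

Two recent papers deal with longer times.
Shin, Lee, and Oh~\cite{SLO} avoid short evolutions by letting the learner choose among several long ones.
Cedillo Vayson de Pradenne, Cotler, and Huang~\cite{CCH} use a single long time and recover $H$ up to scale in polynomial time, with high probability over a random $t$ and a random $H$ from suitable ensembles.
The worst-case obstacles that they discuss are again failures of uniqueness.
We know of no earlier computational lower bound for a low-intersection Hamiltonian that is determined by its constant-time evolution.

\para{Our results.}
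Our first result separates query complexity from time complexity at arbitrarily short constant times.

\begin{theorem}[Lower bound at short times]\label{thm:short}
Fix $t\in(0,\pi/128)$ and let $L=\lceil\log_2(\pi/t)\rceil$.
Consider the diagonal term lists of locality $L$ and degree less than $44/t$ that are identifiable at all times less than $2\pi/2^L$, and hence at time $t$.
\begin{enumerate}
\item For each such list, every $\lambda\in[-1,1]^M$ can be learned to error $\eps$ with failure probability $\delta$ from $O(\eps^{-2}\log\frac N\delta)$ queries.
\item Unless $\NP\subseteq\BQP$, no polynomial-time quantum algorithm learns $\lambda$ to error $1/2$ for all such lists and all $\lambda$.
\end{enumerate}
\end{theorem}

The promise here concerns only the list of terms, and the coefficients are arbitrary.
The next result shows that the parameters cannot be improved by much.

\begin{theorem}[Algorithms]\label{thm:alg}
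A low-intersection Hamiltonian can be learned to error $\eps$ with failure probability $\delta$, using $O(\eps^{-2}\log\frac N\delta)$ queries and $N\log(\frac N\delta)\poly(\frac1\eps)$ time, in each of the following cases:
\begin{enumerate}
\item[(a)] $t\le\frac1{5(\dg+1)}$;
\item[(b)] the list is diagonal and $t<\pi/2^L$;
\item[(c)] the list is diagonal and identifiable at time $2t$.
\end{enumerate}
\end{theorem}

Assume $\NP\not\subseteq\BQP$.
By (a), the largest time up to which all identifiable lists of degree $\dg$ can be learned efficiently is $\Theta(1/\dg)$.
The hard lists have locality $\Theta(\log\dg)$, as does the aliasing example of~\cite{HKT}.
By (b), the corresponding time for diagonal lists of locality $L\ge8$ is exactly $\pi/2^L$.
Finally, Theorem~\ref{thm:short} at $t=\pi/2^L$ shows that the factor $2$ in (c) cannot be lowered.

Case (c) says that, for diagonal lists, the guess above becomes true once uniqueness holds with some room to spare.
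For instance, it is enough that the true $\lambda$ be the only point of the larger cube $[-5,5]^M$ that produces $U$ (Remark~\ref{rem:margin}).
Our last result shows that no statement of this kind holds for noncommuting terms, even for a standard lattice model.

Place the qubits on a square grid with the $\ell_\infty$ distance.
Let $\mathcal E_R$ be the list of \emph{all} non-identity Pauli operators that act on at most three qubits and whose support has diameter at most $R$.
Let $\mu_\rho(\lambda)$ be the vector of the numbers $2^{-N}\Tr(QUPU^\dagger)$, over all Pauli operators $P,Q$ for which $\Supp P\cup\Supp Q$ has diameter at most $\rho$.

\begin{definition}\label{def:stable}
A vector $\lambda\in[-1,1]^M$ is \emph{$(\Gamma,\rho,C)$-stable} at time $t$ if
\[
\inorm{\lambda'-\lambda}\le C\,\inorm{\mu_\rho(\lambda')-\mu_\rho(\lambda)}\qquad\text{for all }\lambda'\in[-\Gamma,\Gamma]^M .
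\]
\end{definition}

\begin{theorem}[Lower bound with any margin]\label{thm:margin}
There is an absolute constant $R_0$ such that, for all constants $R\ge R_0$, $t\ge4$, and $\Gamma\ge1$, there are constants $\rho$ and $C$ for which the following hold for the list $\mathcal E_R$.
\begin{enumerate}
\item Every $(\Gamma,\rho,C)$-stable $\lambda$ can be learned to error $\eps$ with failure probability $\delta$ from $O(\eps^{-2}\log\frac N\delta)$ queries.
\item Unless $\NP\subseteq\BQP$, no polynomial-time quantum algorithm learns every $(\Gamma,\rho,C)$-stable $\lambda$ to error $1/t$.
\end{enumerate}
\end{theorem}

This time the list carries no information about the instance, and the promise is on $\lambda$.
Some promise on $\lambda$ is unavoidable, since a single term already aliases when $t\ge\pi/2$.
In both lower bounds, the query upper bound needs only product inputs and single-qubit measurements, whereas the hardness allows arbitrary quantum computation with $U$ and $U^\dagger$.

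\para{High-level overview of techniques.}
Taking a logarithm of $U$ involves many integer choices of branch.
We design Hamiltonians in which these integers obey sparse linear equations, and in which $U$ depends on them only through the right-hand sides.
A reduction can then implement $U$ without knowing the solution.
We choose equations whose homogeneous version has no small integer solution, but whose Boolean solution is hard to find (Theorem~\ref{thm:rigid}).

The main work is to exclude \emph{unintended} logarithms.
For Theorem~\ref{thm:short}, we glue together copies of the aliasing example of~\cite{HKT}.
Each copy aliases in many ways, but a congruence modulo $4$ turns every one of them into a solution of our equations.

For Theorem~\ref{thm:margin}, the integers are shifts of single-qubit frequencies by multiples of $2\pi/t$.
Weak three-qubit transitions respond to sums of three frequencies, which gives the equations.
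A competing Hamiltonian $H'$ may have large coefficients, so we cannot expand its evolution in a power series.
We use the conservation of energy: if $H'$ reproduces the local data of $H$, then it almost commutes with $H$.
Two orders of perturbation theory for this commutator then show that $H'-H$ is nearly an integer-valued conserved charge, and our equations have no small charge of that kind.

\para{Comparison with previous hardness results.}
Cubitt, Eisert, and Wolf~\cite{CEW} proved that deciding whether a quantum channel has a Lindblad generator is $\NP$-hard, also by encoding a hard problem in the branches of a logarithm.
Their input is an explicit matrix, and their constraints come from positivity.
For a unitary, those constraints are vacuous, and ours come from locality.
Recovering a classical Hamiltonian from the thermal expectation values of its terms is hard~\cite{Mon,BGS}, but for bounded degree that hardness goes away when the learner can see samples.
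Our learner has unrestricted access to $U$.

We also borrow two ideas.
Conservation of energy was used for learning in~\cite{LZH,CCH}, and the first step of our stability proof is an entrywise version of the passage from $[U,A]$ to $[H,A]$ in~\cite{CCH}.
Our equations are a form of bounded distance decoding, whose hardness is known~\cite{BP,KL}; see Section~\ref{sec:rigid}.

\section{Preliminaries}

\subsection{Notations and conventions}

Hidden constants may depend on $t$, $L$, $\dg$, $R$, and $\Gamma$, but not on $N$ or on the instance.
We write $\|A\|$ for the operator norm and set
\[
\ip AB=2^{-N}\Tr(A^\dagger B),\qquad \cnorm A=\max_{P\ne I}|\ip PA|,\qquad \tau^A_s(B)=e^{-isA}Be^{isA},
\]
where $P$ ranges over Pauli operators.
Thus $\cnorm A$ is the largest non-identity Pauli coefficient of $A$ in absolute value.
The \emph{weight} $|P|$ is the size of the support of $P$.
We say that $P$ \emph{flips} the qubits on which it acts as $X$ or $Y$.

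We identify a diagonal operator $g$ with a function of $y\in\{0,1\}^N$, so that $y_j=(I-Z_j)/2$.
It has two expansions, $g=\sum_S\hat g(S)Z^S=\sum_Tg[T]\,y^T$, where $Z^S$ and $y^T$ denote products over sets of qubits.
They satisfy
\begin{equation}\label{eq:bases}
\hat g(S)=(-1)^{|S|}\sum_{T\supseteq S}2^{-|T|}g[T],
\qquad
g[T]=(-2)^{|T|}\sum_{S\supseteq T}\hat g(S)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}g(1_{T'}).
\end{equation}
By the last formula, if $j\in T$ then $g[T]$ is a signed sum of $2^{|T|-1}$ differences $g(y)-g(y\oplus 1_{\{j\}})$.
In particular, $e^{-ig}\propto I$ if and only if $g[T]\in2\pi\ZZ$ for all nonempty $T$.

\subsection{Time complexity and reductions}

As in~\cite{HKT}, we do not track numerical precision in our algorithms.
In our lower bounds, a learner must succeed with probability $2/3$.
We reduce from the task of finding the satisfying assignment of a 3-CNF formula that has exactly one.
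By the theorem of Valiant and Vazirani~\cite{VV}, a polynomial-time quantum algorithm for this task implies $\NP\subseteq\BQP$.

\subsection{Local data}

The following estimator is standard; see~\cite{HKP} and~\cite[Appendix~A]{HKT}.

\begin{lemma}\label{lem:data}
Given $O(N)$ pairs $(P,Q)$ of Pauli operators of constant weight, we can estimate every $\ip Q{UPU^\dagger}$ to error $\eta$, with failure probability $\delta$, using $O(\eta^{-2}\log\frac N\delta)$ queries and $O(N)$ time per query.
\end{lemma}

\begin{proof}
Prepare a product $\sigma$ of uniformly random single-qubit Pauli eigenstates, apply $U$, and measure each qubit in a uniformly random Pauli basis.
Let $o$ be the product of the outcomes on $\Supp Q$ if the bases agree with $Q$, and let $o=0$ otherwise.
The mean of $\Tr(P\sigma)\sigma$ is $3^{-|P|}2^{-N}P$.
So the bounded random variable $3^{|P|+|Q|}\Tr(P\sigma)\,o$ has mean $\ip Q{UPU^\dagger}$.
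Hoeffding's inequality and a union bound finish the proof.
\end{proof}

We also need the Lieb--Robinson bound~\cite{LR,NS} in the following form.
Let $A$ and $A'$ be Hamiltonians on the square grid, with terms of diameter at most $R$ and coefficients $O(1)$.
Let $P$ and $Q$ be non-identity Pauli operators of diameter at most $2R$, and let $|s|\le1$.
Then
\begin{equation}\label{eq:LR1}
\|[Q,\tau_s^A(P)]\|=O(e^{-\dist(P,Q)}),
\end{equation}
where $\dist$ is the distance between supports.
It follows that
\begin{equation}\label{eq:LR2}
|\ip Q{\tau_s^A(P)}|=O(e^{-\dist(P,Q)})
\qquad\text{and}\qquad
\|\tau_s^{A'}(P)-\tau_s^A(P)\|=O(\cnorm{A'-A}).
\end{equation}
For the first bound, take a single-qubit Pauli $Q'$ that anticommutes with $Q$, and use $|\ip QB|\le\frac12\|[Q',B]\|$.
For the second, apply \eqref{eq:LR1} to each term of $A'-A$ in Duhamel's formula
\begin{equation}\label{eq:duhamel}
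\tau_s^{A'}(P)-\tau_s^A(P)=-i\int_0^s\tau_{s'}^{A'}\bigl([A'-A,\tau^A_{s-s'}(P)]\bigr)\,ds'.
\end{equation}
We will combine such bounds using
\begin{equation}\label{eq:sum}
\sum_Q\min(\zeta,e^{-\dist(P,Q)})\le\sqrt\zeta\sum_Qe^{-\dist(P,Q)/2}=O(\sqrt\zeta),
\end{equation}
where $Q$ runs over the non-identity Pauli operators of diameter at most $2R$.

\section{Rigid systems of equations}\label{sec:rigid}

This section constructs the equations behind both lower bounds.
Later sections use only the statement of Theorem~\ref{thm:rigid}.

\begin{definition}
A \emph{triple system} consists of variables $x_i$, a collection of three-element sets $e$ of variables, and an equation $\sum_{i\in e}x_i=b_e$ with $b_e\in\{0,1\}$ for each $e$.
We require that two triples share at most one variable, and that each variable lie in at least one and at most four triples.
A linear system is \emph{$\gamma$-rigid} if its homogeneous version has no nonzero integer solution $v$ with $\inorm v\le\gamma$.
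\end{definition}

\begin{theorem}\label{thm:rigid}
There is an absolute constant $m$ such that, for each fixed integer $\gamma\ge1$, a 3-CNF formula $\varphi$ can be converted in polynomial time into a triple system with the following properties.
\begin{enumerate}
\item The variables lie in the cells of a square grid, exactly $7m^2$ to a cell. The variables of a triple lie in cells at distance at most $2$ from each other.
\item If $\varphi$ has exactly one satisfying assignment, then the system is $\gamma$-rigid and has a $\{0,1\}$-valued solution, which contains that assignment at known positions.
\end{enumerate}
\end{theorem}

We do not claim that the underlying hardness is new.
Bounded distance decoding in the $\ell_\infty$ norm is $\NP$-hard under randomized reductions at half the minimum distance~\cite{BP}, and Kudria and Luo~\cite{KL} recently proved this for far smaller radii.
We give a direct proof because we need a sparse, Boolean, geometrically local form.
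Encoding assignments by signed integer combinations goes back to~\cite{ABSS,Din}, and the argument that avoids the PCP theorem is in the spirit of~\cite{BK}.

\subsection{Signed measures with few atoms}

Let $\varphi$ have $n$ variables.
Call a set $A\subseteq\{0,1\}^n$ an \emph{event} if membership in $A$ is determined by at most $8\gamma$ coordinates.
There are polynomially many events.
Introduce a variable $p_A$ for each one, and impose two kinds of equations:
\begin{itemize}
\item $p_A+p_{A'}+p_{A''}=1$, whenever $A,A',A''$ partition $\{0,1\}^n$ into possibly empty parts, all determined by one set of at most $8\gamma$ coordinates;
\item $p_A=0$, whenever $A$ is empty or some clause is violated by every point of $A$.
\end{itemize}
If $w$ satisfies $\varphi$, we get a Boolean solution by setting $p_A=1$ exactly when $w\in A$.
The bits of $w$ are among its entries.

\begin{lemma}\label{lem:atoms}
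If $\varphi$ has at most one satisfying assignment, then this system is $\gamma$-rigid.
\end{lemma}

\begin{proof}
Suppose that $v$ is a nonzero integer solution of the homogeneous system with $\inorm v\le\gamma$.
Since $v_\varnothing=0$, the equations give $v_{A^c}=-v_A$.
They then give $v_{A\cup A'}=v_A+v_{A'}$ for disjoint events determined by a common set $I$ of at most $8\gamma$ coordinates.
So $v$ defines an integer signed measure of total mass zero on each such $\{0,1\}^I$, and these measures have consistent marginals.

Call a point of $\{0,1\}^I$ an \emph{atom} if its measure is nonzero, and let $s(I)$ count the atoms.
The positive atoms together have measure at most $\gamma$, and the negative ones have measure at least $-\gamma$.
Hence $s(I)\le2\gamma$.
If $I\subseteq I'$, every atom on $I$ extends to an atom on $I'$, so $s$ is nondecreasing.

Choose any set of coordinates that has an atom.
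Fix one of its atoms and, for each other atom, pick a coordinate where the two differ.
The picked coordinates form a set $I$ with $|I|\le2\gamma-1$ and $s(I)\ge1$.
As long as some $J$ with $|J|\le3$ has $s(I\cup J)>s(I)$, replace $I$ by $I\cup J$.
This happens at most $2\gamma-1$ times, so $|I|\le8\gamma-4$ throughout and $s(I\cup J)$ is always defined.

At the end, each atom $a$ on $I$ extends to exactly one atom on $I\cup J$, for every $J$ with $|J|\le3$.
The extensions for singletons $J$ define an assignment $w^a\in\{0,1\}^n$.
For larger $J$, the extension agrees with $w^a$, because its restriction to each $I\cup\{j\}$ with $j\in J$ carries the whole measure of $a$.
Now let $J$ be the variables of a clause.
The second kind of equation shows that no atom on $I\cup J$ violates that clause, so $w^a$ satisfies $\varphi$.
Since the total mass is zero, $I$ has at least two atoms.
This gives two satisfying assignments, a contradiction.
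\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}

The Fano plane and the affine plane of order $3$ are collections of triples on $7$ and $9$ points.
Two points lie in exactly one triple, and each point lies in $3$ or $4$ triples, respectively.
Their incidence matrices have full column rank, since the Gram matrices of the columns are $2I$ or $3I$ plus the all-ones matrix.
With right-hand sides $0$, they therefore force all their variables to vanish.
By a \emph{fresh zero} we mean one variable of a new copy of the Fano plane.

To \emph{tie} two variables $x$ and $x'$, we add a new variable $x''$, two fresh zeros $z,z'$, and the equations
\[
x+x''+z=1,\qquad x'+x''+z'=1 .
\]
A tie forces $x=x'$, and every common Boolean value extends to a Boolean solution.
In the homogeneous system, it forces $v_x=v_{x'}=-v_{x''}$.

Make a grid of cells with one column for each variable $p_A$ and one row for each occurrence of a variable in an equation.
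Keep the rows of each equation consecutive.
Put a vertical variable and a horizontal variable in each cell.
Tie neighboring vertical variables along each column, and neighboring horizontal variables along each row.
In the row of an occurrence of $p_A$, tie the two variables of the cell in column $p_A$.
Impose each original equation on the horizontal variables in the first column of its rows, adding two fresh zeros if it has the form $p_A=0$.
Put the auxiliary variables of each gadget in one of the cells that it involves.

The result is a triple system with a bounded number of variables per cell, and the bound does not depend on $\gamma$.
Add empty cells to make the grid square.
Every integer that is at least $48$ is a sum of sevens and nines.
So, for a large enough absolute constant $m$, we can fill each cell up to $7m^2$ variables with disjoint copies of the two planes.

A Boolean solution of the original system extends to the new one.
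In a homogeneous solution of the new system, the column values solve the original homogeneous system, and every entry is zero or a column value up to sign.
Rigidity therefore follows from Lemma~\ref{lem:atoms}. \qed

\section{Learning algorithms}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg} and the first part of Theorem~\ref{thm:short}.

\subsection{Arbitrary terms}

Theorem~\ref{thm:alg}(a) is a modest sharpening of the series analysis in~\cite{HKT}.
We include it because the comparison with Theorem~\ref{thm:short} needs a constant that does not depend on $L$.

\begin{proof}[Proof of Theorem~\ref{thm:alg}(a)]
Let $P_a$ be a single-qubit Pauli that anticommutes with $E_a$, and let $Q_a=-iE_aP_a$.
Write $\ad_H=[H,\cdot\,]$ and define
\[
F_a(x)=\frac1{2t}\ip{Q_a}{\tau_t^{H(x)}(P_a)}
=\frac1{2t}\sum_{k\ge0}\frac{(-it)^k}{k!}\ip{Q_a}{\ad_{H(x)}^k(P_a)} .
\]
The term $k=0$ vanishes, and the term $k=1$ equals $x_a$.
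Write $F(x)=x+\mathcal N(x)$.

The term of order $k$ is a sum over sequences $b_1,\dots,b_k$ of indices.
A sequence contributes only if each $E_{b_j}$ overlaps $E_a$ or an earlier term of the sequence, which leaves at most $j(\dg+1)$ choices for $b_j$.
It must also have $E_{b_k}\cdots E_{b_1}\propto E_a$, which determines $b_k$.
So at most $(k-1)!\,(\dg+1)^{k-1}$ sequences contribute.
Each gives a monomial of degree $k$ whose coefficient has magnitude $(2t)^{k-1}/k!$.

Let $r=2t(\dg+1)\le2/5$.
On $[-1,1]^M$, the term of order $k$ is bounded by $r^{k-1}$ and is $r^{k-1}$-Lipschitz in the $\ell_\infty$ norm.
Hence $\mathcal N$ is Lipschitz with constant $r/(1-r)\le2/3$, and its truncation $\widetilde{\mathcal N}$ at order $O(\log\frac1\eps)$ has error at most $\eps/12$.

Use Lemma~\ref{lem:data} to find $\hat F$ within $\eps/12$ of $F(\lambda)$.
Starting from $x=0$, repeatedly replace $x$ by the projection of $\hat F-\widetilde{\mathcal N}(x)$ onto $[-1,1]^M$.
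One step turns an error $\Delta$ into an error of at most $\frac23\Delta+\frac\eps6$, so $O(\log\frac1\eps)$ steps suffice.

To evaluate $\widetilde{\mathcal N}$, store each $\ad_{H(x)}^k(P_a)$ in the Pauli basis.
Every Pauli that occurs is $P_a$ times a product of terms taken from a connected set of at most $k+1$ terms containing $E_a$.
There are $e^{O(k)}$ such sets~\cite[Section~3.3]{HKT}, so each coordinate takes time $\poly(\frac1\eps)$.
\end{proof}

\subsection{Diagonal terms}

Fix a diagonal list of locality $L$.
Let $\mathcal T$ be the collection of nonempty subsets of the supports of terms; each qubit lies in $O(1)$ of them.
Define
\[
u=2\pi/2^L,\qquad \Lambda=\{v\in\RR^M: e^{-iH(v)}\propto I\}.
\]
By \eqref{eq:bases}, $\Lambda\subseteq u\ZZ^M$.
Since the terms commute, the list is identifiable at time $t$ if and only if $\Lambda$ has no nonzero vector with $\inorm v\le2t$.

\begin{lemma}\label{lem:round}
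Let $v\in\RR^M$, and let $\eta$ be smaller than a suitable constant.
\begin{enumerate}
\item If $H(v)[T]$ is within $\eta$ of $2\pi\ZZ$ for all $T\in\mathcal T$, then $v$ is within $O(\eta)$ of $\Lambda$.
\item Suppose this holds only for the sets $T$ that contain a qubit $j$. Let $v^{(j)}$ agree with $v$ on the terms that act on $j$ and vanish elsewhere. Then $2v^{(j)}$ is within $O(\eta)$ of $\Lambda\cap2u\ZZ^M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, round each $H(v)[T]/2\pi$ with $T\in\mathcal T$ to get a polynomial $f$ with integer coefficients.
By \eqref{eq:bases}, $\cnorm{2\pi f-H(v)}=O(\eta)$, and the Pauli coefficients of $2\pi f$ are multiples of $u$.
A non-identity Pauli outside the list therefore has coefficient zero in $2\pi f$.
So $2\pi f$ equals $H(v^*)$ up to a constant, for some $v^*\in\Lambda$ within $O(\eta)$ of $v$.

For the second part, write $H(v^{(j)})=Z_jB=(1-2y_j)B$, where $B$ does not depend on $y_j$.
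For every $T$ not containing $j$, including $T=\varnothing$, we have $2B[T]=-H(v)[T\cup\{j\}]$.
Round the coefficients of $2B/2\pi$ to get an integer polynomial $f$ of degree at most $L-1$.
The function $2\pi Z_jf$ takes values in $2\pi\ZZ$.
Its Pauli coefficients are multiples of $2u$ and lie within $O(\eta)$ of those of $H(2v^{(j)})$.
We conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(1) and Theorem~\ref{thm:alg}(b),(c)]
The operator $UX_jU^\dagger$ acts on $O(1)$ qubits, and its nonzero matrix entries are the phases $e^{-it(H(y)-H(y\oplus1_{\{j\}}))}$, where $H=H(\lambda)$.
By Lemma~\ref{lem:data} and \eqref{eq:bases}, $O(\eta^{-2}\log\frac N\delta)$ queries give an estimate of every $H(t\lambda)[T]$ modulo $2\pi$, with error at most $\eta/2$.
We take $\eta$ to be a small constant times $\eps$.
Say that $x\in[-1,1]^M$ \emph{fits at $T$} if $H(tx)[T]$ is within $\eta/2$ of this estimate modulo $2\pi$.
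Then $\lambda$ fits at every $T$.

Suppose that the list is identifiable at time $t$, and output any $x$ that fits at every $T$.
By Lemma~\ref{lem:round}(1), $t(x-\lambda)$ is within $O(\eta)$ of some $v^*\in\Lambda$.
We have $\inorm{v^*}\le2t+O(\eta)$, and $\inorm{v^*}$ is a multiple of $u$, so $\inorm{v^*}\le2t$ for small $\eta$.
Hence $v^*=0$ and $\inorm{x-\lambda}\le\eps$.
This proves Theorem~\ref{thm:short}(1).

For Theorem~\ref{thm:alg}, we treat each qubit $j$ separately and find an $x$ that fits at every $T\ni j$.
These conditions involve only the $O(1)$ terms that act on $j$.
We can meet them by trying the $O(1)$ possible multiples of $2\pi$ and solving a linear program of constant size for each choice.
By Lemma~\ref{lem:round}(2) and the argument above, $2t(x-\lambda)^{(j)}$ is within $O(\eta)$ of some $v^*\in\Lambda\cap2u\ZZ^M$ with $\inorm{v^*}\le4t$.
In case (b), $4t<2u$, so $v^*=0$.
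In case (c), $v^*=0$ by identifiability at time $2t$.
Thus $x$ is accurate on all the terms that act on $j$.
\end{proof}

\begin{remark}\label{rem:margin}
Suppose the list is diagonal and $\lambda\in[-1,1]^M$ is the only point of $[-5,5]^M$ that gives $U$ up to a phase.
A nonzero $v\in\Lambda$ with $\inorm v\le4t$ would give a second such point, $\lambda+v/t$.
So the list is identifiable at time $2t$, and Theorem~\ref{thm:alg}(c) applies.
\end{remark}

\section{Lower bounds}

We first look at the two mechanisms on a constant number of qubits.
We then use them to prove Theorems~\ref{thm:short} and~\ref{thm:margin}.

\subsection{Warmup for a single gadget}

On $L$ qubits, $\sum_SZ^S=2^L\Pi$, where $\Pi$ projects onto $|0\cdots0\rangle$.
At time $\pi/2^L$, the two Hamiltonians $\pm\sum_SZ^S$ both generate $I-2\Pi$.
This is essentially the example of~\cite{HKT}.
If we delete a few terms from the sum, then the sign becomes visible, but only through the deleted terms.
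If three blocks lack the same terms, then only the sum of their three signs is visible.

For the second mechanism, take three qubits with Hamiltonian
\[
\sum_{j=1}^3(\theta_j+2\pi x_j)\,y_j+\kappa\bigl(|111\rangle\langle000|+|000\rangle\langle111|\bigr),\qquad x_j\in\ZZ,
\]
and evolve for unit time.
When $\kappa=0$, the integers $x_j$ have no effect.
When $\kappa\ne0$, they affect the energy gap between $|000\rangle$ and $|111\rangle$, so the evolution depends on $x_1+x_2+x_3$ and on nothing else about $x$.

\subsection{Lower bound for diagonal terms}

Fix $t\in(0,\pi/128)$ and $L=\lceil\log_2(\pi/t)\rceil$.
Then $L\ge8$ and $u/2\le t<u$, where $u=2\pi/2^L$.

Take a triple system from Theorem~\ref{thm:rigid} with $\gamma=1$.
For each triple $e$, create a pair of qubits $C_e$.
For each variable $i$, form a block $B_i$ of $L$ qubits, consisting of the at most four pairs $C_e$ with $e\ni i$ and of private qubits.
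The term list consists of all $Z^S$ such that $S$ is a nonempty subset of some block and is not contained in any pair $C_e$.

Two blocks meet in at most one pair, so each term belongs to exactly one block.
A block meets at most $8$ other blocks, and at most $\frac34\cdot2^L$ terms of each of them touch it.
Hence $\dg<7\cdot2^L<14\pi/t<44/t$.

\begin{lemma}\label{lem:ident}
If the triple system is $1$-rigid, then this list is identifiable at all times less than $u$.
\end{lemma}

\begin{proof}
We must show that any $v\in\Lambda$ with $\inorm v<2u$ is zero.
Up to a constant, $H(v)=2\pi f$ for an integer polynomial $f$, each of whose monomials lies in a block.
Assign each monomial to one such block, so that $f=\sum_if_i$ with $f_i$ integer-valued on $\{0,1\}^{B_i}$.
For $S\subseteq B_i$, define the integer
\[
F_i(S)=2^L\hat f_i(S)=\sum_{y\in\{0,1\}^{B_i}}f_i(y)Z^S(y).
\]
For fixed $i$, these integers all have the same parity.
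Since $(1+Z^S)(1+Z^T)$ takes only the values $0$ and $4$, they also satisfy
\begin{equation}\label{eq:mod4}
F_i(\varnothing)+F_i(S)+F_i(T)+F_i(S\triangle T)\equiv0\pmod4 .
\end{equation}
If $Z^S$ is a term of block $i$, then its coefficient in $H(v)$ is $uF_i(S)$, so $F_i(S)\in\{-1,0,1\}$.
If $\varnothing\ne S\subseteq C_e$, then $Z^S$ is not a term, so
\begin{equation}\label{eq:missing}
\sum_{i\in e}F_i(S)=0 .
\end{equation}

Suppose that block $i$ has even parity.
Then $F_i$ vanishes on all its terms.
Choose three qubits $p,q,r\in B_i$, no two of which form a pair $C_e$.
Applying \eqref{eq:mod4} to $S=\{p,q\}$ and $T=\{p,r\}$ gives $F_i(\varnothing)\equiv0\pmod4$.
So for every block, even or odd, there is an $s_i\in\{-1,0,1\}$ with $s_i\equiv F_i(\varnothing)\pmod4$.

Now apply \eqref{eq:mod4} to the two singletons in $C_e$, and sum over $i\in e$.
By \eqref{eq:missing}, $\sum_{i\in e}s_i\equiv0\pmod4$.
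This sum has absolute value at most $3$, so it is zero.
Rigidity gives $s=0$.
Thus every block has even parity, and $v=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}(2)]
Let $\varphi$ have exactly one satisfying assignment, and let $x$ be the Boolean solution of its triple system.
By Lemma~\ref{lem:ident}, the list above is one of those in the theorem.
Give every term of block $i$ the coefficient $(2x_i-1)\,u/(2t)$, whose magnitude lies in $(1/2,1]$.

Let $\Pi_i$ project onto the all-zero state of $B_i$, and let $M_e=\sum_{\varnothing\ne S\subseteq C_e}Z^S$.
Up to a multiple of the identity,
\[
tH=\frac u2\sum_i(2x_i-1)\Bigl(2^L\Pi_i-\sum_{e\ni i}M_e\Bigr)
=\pi\sum_i(2x_i-1)\Pi_i-\frac u2\sum_e(2b_e-3)M_e .
\]
Therefore
\[
U\propto\prod_i(I-2\Pi_i)\prod_ee^{iu(2b_e-3)M_e/2}.
\]
This circuit can be written down from the triple system alone, so we can answer all the learner's queries.
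An estimate with error $1/2$ reveals the sign of every coefficient, and hence $x$ and the satisfying assignment.
\end{proof}

\begin{remark}
When $t>u/2$, the hard instances need not be finely tuned.
The reduction can draw a random perturbation $\xi$ with $\inorm\xi\le1-u/(2t)$, multiply $U$ by $e^{-itH(\xi)}$, and subtract $\xi$ from the learner's answer.
\end{remark}

\subsection{Lower bound for noncommuting terms}

Let $R_0=21m$, with $m$ from Theorem~\ref{thm:rigid}, and fix $R\ge R_0$, $t\ge4$, and $\Gamma\ge1$.
The construction has two more constants, an integer $\gamma$ and a small rational $\kappa>0$, which depend only on $R$, $t$, and $\Gamma$.
In this subsection and the next, \emph{hidden constants do not depend on $\kappa$}, except in query counts.

Take a triple system from Theorem~\ref{thm:rigid}.
Replace each variable $i$ by seven qubits $(i,p)$ with $p\in\ZZ_7$.
Replace each triple $\{a,b,c\}$ by the $49$ \emph{edges}
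\[
h=\{(a,p),(b,q),(c,r)\},\qquad p+q+r\equiv0\pmod7,
\]
and give each of them the right-hand side $b_h$ of that triple.
Two edges share at most one qubit, and every edge meets another edge.
A cell now holds $(7m)^2$ qubits, so the qubits fill a square grid in which every edge has diameter at most $R_0$.
The purpose of the seven copies is to make rigidity survive the loss of two qubits.

\begin{lemma}\label{lem:puncture}
Suppose the triple system is $\gamma$-rigid, and let $S$ be a set of at most two qubits.
Let $v$ assign integers of magnitude at most $\gamma$ to the qubits outside $S$.
If $\sum_{j\in h}v_j=0$ for every edge $h$ disjoint from $S$, then $v=0$.
\end{lemma}

\begin{proof}
Fix a triple $\{a,b,c\}$ and a shift $s\in\ZZ_7$.
Subtracting the equations of two edges gives
\[
v_{(a,p+s)}-v_{(a,p)}=v_{(b,q+s)}-v_{(b,q)},
\]
provided that these four qubits and $(c,-p-q-s)$ lie outside $S$.
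Take two values of $p$ for which the left side is defined.
Each element of $S$ rules out at most two values of $q$, so some $q$ works for both.
The left side is therefore a function $d(s)$ of $s$ alone.

Given $s$ and $s'$, at most six values of $p$ put one of $(a,p)$, $(a,p+s)$, $(a,p+s+s')$ in $S$.
Any other value shows that $d(s+s')=d(s)+d(s')$.
A homomorphism from $\ZZ_7$ to $\ZZ$ is zero, so $v$ is constant on the remaining copies of $a$.
The same holds for every variable.
Each triple has an edge that avoids $S$, so these constants solve the homogeneous triple system, and they vanish by rigidity.
\end{proof}

We now define the Hamiltonian.
Assign a different prime to each of the $(2R+1)^2$ residue classes of grid points modulo $2R+1$.
Let $\theta_j$ be the inverse square root of the prime assigned to qubit $j$.
On any set of qubits of diameter at most $2R$, the numbers $\theta_j$ together with $\pi$ are linearly independent over the rationals.

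Let $x$ be a Boolean solution of the triple system, and let $x_j$ be the value of the variable of which qubit $j$ is a copy.
Let $\sigma_h^+=|111\rangle\langle000|$ on the edge $h$, and let $\sigma_h^-$ be its adjoint.
Define
\begin{equation}\label{eq:H}
w_j=\theta_j+2\pi x_j,\qquad D=\sum_jw_jy_j,\qquad K_h=\sigma_h^++\sigma_h^-,\qquad K=\sum_hK_h,\qquad H=D+\kappa K .
\end{equation}
Let $\lambda$ be the coefficient vector for which $tH(\lambda)$ is the traceless part of $H$.
Since $w_j/2<4\le t$, we have $\lambda\in[-1,1]^M$.

\begin{prop}\label{prop:stable}
There are constants $\gamma,\kappa,\rho,C$, depending only on $R,t,\Gamma$, such that $\lambda$ is $(\Gamma,\rho,C)$-stable whenever the triple system is $\gamma$-rigid.
\end{prop}

We prove this in the next subsection, after deducing the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
For the first part, estimate $\mu_\rho(\lambda)$ to error $\eps/(2C)$ by Lemma~\ref{lem:data}.
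Output any $\lambda'\in[-\Gamma,\Gamma]^M$ whose data lie within $\eps/(2C)$ of the estimate.
Stability gives $\inorm{\lambda'-\lambda}\le\eps$.

For the second part, let $\varphi$ have exactly one satisfying assignment, and form $H$ as in \eqref{eq:H}.
By Theorem~\ref{thm:rigid} and Proposition~\ref{prop:stable}, $\lambda$ is stable.
Let $A=2\pi\sum_jx_jy_j$.
Then $e^{-iA}=I$ and $e^{isA}\sigma_h^+e^{-isA}=e^{2\pi ib_hs}\sigma_h^+$.
Passing to the frame that rotates with $A$, we see that $e^{-iH}$ is the evolution from $s=0$ to $s=1$ under the time-dependent Hamiltonian
\[
\sum_j\theta_jy_j+\kappa\sum_h\bigl(e^{2\pi ib_hs}\sigma_h^++e^{-2\pi ib_hs}\sigma_h^-\bigr).
\]
This expression does not involve $x$.
A product formula therefore implements $U$ and $U^\dagger$, up to a phase, to any inverse-polynomial accuracy in polynomial time.
So we can run the learner.
The coefficient of $Z_j$ is $-\theta_j/(2t)-\pi x_j/t$, and $1/t<\pi/(2t)$, so its output reveals $x$ and the satisfying assignment.
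\end{proof}

\subsection{Proof of Proposition~\ref{prop:stable}}

For a Hamiltonian $A$, let $\Phi_A(B)=\int_0^1\tau_s^A(B)\,ds$.
The choice of the $\theta_j$ gives the following.

\begin{lemma}\label{lem:nonres}
Let $B$ be a linear combination of Pauli operators of diameter at most $2R$.
Then $\cnorm B=O(\cnorm{\Phi_D(B)})$.
If each of these Pauli operators flips some qubit, then also $\cnorm B=O(\cnorm{[D,B]})$.
\end{lemma}

\begin{proof}
Both maps preserve the span of the Pauli operators with a given support, and this span has constant dimension.
They are diagonal in its basis of products of $Z$, $|1\rangle\langle0|$, and $|0\rangle\langle1|$.
The eigenvalues are $\int_0^1e^{-is\omega}ds$ and $\omega$, respectively, where $\omega$ is a signed sum of the $w_j$ over the flipped qubits.
If no qubit is flipped, the first eigenvalue is $1$.
Otherwise $\omega\notin2\pi\ZZ$ by linear independence, so both eigenvalues are nonzero.
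The possible values of $\omega$ form a finite set that depends only on $R$.
\end{proof}

Set $\rho=3R+\lceil6\ln(1/\kappa)\rceil$.
Take any $\lambda'\in[-\Gamma,\Gamma]^M$ and define
\[
H'=tH(\lambda'),\qquad V=H'-H,\qquad \eta=\inorm{\mu_\rho(\lambda')-\mu_\rho(\lambda)} .
\]
We always have $\cnorm V\le(\Gamma+1)t$.
If $\eta>\kappa^6$, the stability inequality therefore holds with any $C\ge(\Gamma+1)\kappa^{-6}$.
So assume that $\eta\le\kappa^6$.
We show that $\cnorm V=O(\eta)$ when $\kappa$ is a small enough constant.

Write $V=G+W$, where $G$ is diagonal and every Pauli in $W$ flips some qubit.
By \eqref{eq:bases}, $|G[T]|=O(1)$ for all nonempty $T$.
We choose the integer $\gamma$ to exceed this bound.

\para{Step 1: The two Hamiltonians almost commute.}
Let $P$ be a non-identity Pauli of diameter at most $2R$.
Since $\tau_1^{H'}(H')=H'$,
\[
\ip P{\tau_1^H(H')-H'}=\sum_at\lambda'_a\Bigl(\ip P{\tau_1^H(E_a)}-\ip P{\tau_1^{H'}(E_a)}\Bigr).
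\]
Each summand is $O(e^{-\dist(P,E_a)})$ by \eqref{eq:LR2}.
Each is also $O(\kappa^6)$.
Indeed, if $\dist(P,E_a)\le\rho-3R$, the bracket is an entry of $\mu_\rho(\lambda)-\mu_\rho(\lambda')$, and otherwise $e^{-\dist(P,E_a)}\le\kappa^6$.
By \eqref{eq:sum}, the sum is $O(\kappa^3)$.

Let $B=[H,H']=[H,V]$, which consists of Pauli operators of diameter at most $2R$.
We have $\tau_1^H(H')-H'=-i\Phi_H(B)$, so $\ip P{\Phi_H(B)}=O(\kappa^3)$.
Since $\cnorm{H-D}=O(\kappa)$, expanding $B$ and applying \eqref{eq:LR2} and \eqref{eq:sum} gives
\[
|\ip P{\Phi_H(B)-\Phi_D(B)}|=O(\sqrt\kappa)\,\cnorm B .
\]
Lemma~\ref{lem:nonres} now yields $\cnorm B\le O(\kappa^3)+O(\sqrt\kappa)\cnorm B$.
For small $\kappa$, we conclude that
\begin{equation}\label{eq:master}
\cnorm{[D,W]+\kappa[K,G]+\kappa[K,W]}=O(\kappa^3).
\end{equation}
In particular $\cnorm{[D,W]}=O(\kappa)$, so $\cnorm W=O(\kappa)$ by Lemma~\ref{lem:nonres}.

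\para{Step 2: The diagonal part is almost integral.}
The coefficients of $H'$ are within $O(\kappa)$ of those of $D+G$, and the coefficients of $H$ are within $O(\kappa)$ of those of $D$.
The operators $\tau_1^{D+G}(X_j)$ and $\tau_1^D(X_j)$ act within distance $R$ of qubit $j$.
By \eqref{eq:LR2} and $\eta\le\kappa^6$, their $O(1)$ Pauli coefficients agree up to $O(\kappa)$.
Undoing the evolution under $D$ gives
\[
\|e^{-iG}X_je^{iG}-X_j\|=O(\kappa).
\]
So every difference $G(y)-G(y\oplus1_{\{j\}})$ is within $O(\kappa)$ of $2\pi\ZZ$.
By \eqref{eq:bases}, the same is true of $G[T]$ for every nonempty $T$; note that $G[T]=0$ unless $T$ has size at most $3$ and diameter at most $R$.
Round each $G[T]/2\pi$ to the nearest integer.
This gives a polynomial $f$ of degree at most $3$, with no constant term and with integer coefficients of magnitude at most $\gamma$, such that
\begin{equation}\label{eq:Gf}
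\cnorm{G-2\pi f}=O(\kappa).
\end{equation}

\para{Step 3: The integral part is conserved.}
For a diagonal $g$ and an edge $h$, let $\Delta_hg=g|_{y_h=111}-g|_{y_h=000}$.
This is a diagonal operator on the qubits outside $h$, and
\[
[g,K_h]=(\Delta_hg)(\sigma_h^+-\sigma_h^-).
\]
We claim that $\Delta_hf=0$ for every $h$.

By \eqref{eq:master}, \eqref{eq:Gf}, and $\cnorm W=O(\kappa)$,
\begin{equation}\label{eq:first}
\Bigl\lVert[D,W]-2\pi\kappa\sum_h(\Delta_hf)(\sigma_h^+-\sigma_h^-)\Bigr\rVert_{\mathrm c}=O(\kappa^2).
\end{equation}
Every Pauli in the summand for $h$ flips exactly the qubits of $h$, so different summands cannot cancel.
If $\Delta_hf$ were not constant, it would have a non-identity Pauli coefficient of magnitude at least $1/4$, because it is an integer polynomial of degree at most $2$.
The sum in \eqref{eq:first} would then contain a Pauli of weight at least $4$ with a coefficient of order $\kappa$.
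But $[D,W]$ contains only weights up to $3$.
So, for small $\kappa$, each $\Delta_hf$ is a constant integer $n_h=O(1)$.

Let $\omega_h=\Delta_hD=\sum_{j\in h}w_j$ and $r_h=2\pi n_h/\omega_h$.
The operator in \eqref{eq:first} is $[D,W-\kappa\sum_hr_hK_h]$, so Lemma~\ref{lem:nonres} gives
\begin{equation}\label{eq:W}
\Bigl\lVert W-\kappa\sum_hr_hK_h\Bigr\rVert_{\mathrm c}=O(\kappa^2).
\end{equation}

Now return to \eqref{eq:master} and consider the Pauli operators that flip exactly four qubits.
They occur in neither $[D,W]$ nor $[K,G]$.
By \eqref{eq:W}, their coefficients in
\[
\Bigl[K,\sum_hr_hK_h\Bigr]=\sum_{\{h,h'\}}(r_{h'}-r_h)[K_h,K_{h'}]
\]
are therefore $O(\kappa)$.
Disjoint edges contribute nothing.
For $h=\{j,a,b\}$ and $h'=\{j,c,d\}$, a direct calculation gives
\[
[K_h,K_{h'}]=Z_j\otimes\bigl(|0011\rangle\langle1100|-|1100\rangle\langle0011|\bigr)_{abcd}.
\]
Any Pauli in this operator determines $j$ and the set $\{a,b,c,d\}$.
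It then determines the pair $\{h,h'\}$, because edges through $j$ are otherwise disjoint.
Hence $r_{h'}-r_h=O(\kappa)$ whenever $h$ and $h'$ meet, that is,
\[
n_{h'}\omega_h-n_h\omega_{h'}=O(\kappa).
\]
The left side lies in a finite set that does not depend on $\kappa$ or on the instance, so it is zero when $\kappa$ is small.
It is an integer combination of $\pi$ and the five numbers $\theta_j,\theta_a,\theta_b,\theta_c,\theta_d$, in which $\theta_a$ has coefficient $n_{h'}$ and $\theta_c$ has coefficient $-n_h$.
Linear independence gives $n_h=n_{h'}=0$.
Every edge meets another edge, so the claim follows.

\para{Step 4: The integral part vanishes.}
Suppose that $f\ne0$.
Take a monomial of $f$ of the largest degree, and remove one of its qubits to get a set $S$ with $|S|\le2$.
Define $v_j=f[S\cup\{j\}]$ for $j\notin S$, so that $v\ne0$ and $\inorm v\le\gamma$.
If the edge $h$ is disjoint from $S$, then
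\[
0=(\Delta_hf)[S]=\sum_{\varnothing\ne T\subseteq h}f[S\cup T]=\sum_{j\in h}v_j ,
\]
where the last equality holds because $f$ has degree $|S|+1$.
This contradicts Lemma~\ref{lem:puncture}.
So $f=0$, and \eqref{eq:Gf} together with Step~1 gives $\cnorm V=O(\kappa)$.

\para{Step 5: The error is linear in the data.}
Both $H$ and $H'$ now have coefficients within $O(\kappa)$ of those of $D$.
Let $P$ be a single-qubit Pauli on qubit $j$, and let $Q$ be a non-identity Pauli supported within distance $R$ of $j$.
By \eqref{eq:duhamel},
\[
\ip Q{\tau_1^{H'}(P)-\tau_1^H(P)}=-i\sum_a\ip{E_a}V\int_0^1\ip{\tau_{-s}^{H'}(Q)}{[E_a,\tau^H_{1-s}(P)]}\,ds .
\]
The left side has magnitude at most $\eta$.
Replace the evolutions under $H$ and $H'$ on the right by evolutions under $D$.
By \eqref{eq:LR1} and \eqref{eq:LR2}, each integrand changes by $O(\min(\kappa,e^{-\dist(P,E_a)}))$.
By \eqref{eq:sum}, the right side changes by $O(\sqrt\kappa)\cnorm V$, and it becomes $-i\ip Q{[\Phi_D(V),\tau_1^D(P)]}$.

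This commutator acts within distance $R$ of $j$, and $\tau_1^D$ merely rotates $X_j,Y_j,Z_j$ among themselves.
So for every single-qubit Pauli $P$,
\[
\cnorm{[\Phi_D(V),P]}=O(\eta)+O(\sqrt\kappa)\cnorm V .
\]
Every non-identity Pauli anticommutes with some such $P$, so the same bound holds for $\cnorm{\Phi_D(V)}$.
By Lemma~\ref{lem:nonres}, it holds for $\cnorm V$ as well.
For small $\kappa$ this gives $t\inorm{\lambda'-\lambda}=\cnorm V=O(\eta)$, which completes the proof. \qed

\section{Discussion}

Learning from Gibbs states and learning from time evolution look alike for small $\beta$ and $t$, but they behave differently beyond that range.
At constant temperature, a low-intersection Hamiltonian is determined by its Gibbs state and can also be found efficiently.
At constant time, it can be determined by $O(\log N)$ local experiments and still be hard to find, unless $\NP\subseteq\BQP$.

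One consequence is that the two kinds of access cannot always be converted into each other efficiently.
For the Hamiltonians of Theorems~\ref{thm:short} and~\ref{thm:margin}, $U$ determines every Gibbs state of $H$ and every shorter evolution.
Yet, unless $\NP\subseteq\BQP$, no polynomial-time procedure uses $U$ to prepare the Gibbs state at a small constant $\beta$, or to evolve for a small constant time, to inverse-polynomial accuracy.
Either ability would let us learn $H$, by~\cite{HKT} or by Theorem~\ref{thm:alg}(a).

Our results have several limits.
They are worst-case statements about one fixed time, so they are consistent with the algorithms of~\cite{SLO,CCH}.
The constants in Theorem~\ref{thm:margin} are large, and we have not tried to optimize them.
That theorem compares $H$ only with $3$-local Hamiltonians, and we do not know whether an analogue holds for $2$-local qubit Hamiltonians.
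Finally, our unbounded margin is a property of the true Hamiltonian.
It remains open whether some constant $c$ makes identifiability of an entire noncommuting list at time $ct$ sufficient for efficient learning at time $t$.

\end{document}
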